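\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the Benefit of Width for Deep Networks with Bounded Weights:\\ Basins Disappear at Quadratic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network with as many neurons as samples in its last hidden layer has no sub-optimal basins, provided its weights are unbounded. Does width still remove basins when the weights are bounded? For deep ReLU networks with bounded spectral norms we show that it does, and that on $N$ samples the transition takes place at width $\Theta(N^2)$ at every depth. On the positive side, if each hidden layer has $N(N+1)+1$ neurons, then for any data and any convex loss, every point is joined to a global minimum by a path that respects the bounds and never raises the loss. At a smaller width $m$, the barriers of a network with $H$ hidden layers are $O(H\sqrt{N/m})$. On the negative side, one layer with about $N^2/4$ neurons can create a sub-optimal basin. For one hidden layer and one output, the transition width is $(1/2+o(1))N^2$. Under any other Schatten norm, including the Frobenius norm, deep networks have basins at every width. The positive results extend to sigmoid, tanh, GELU and other common activations when each neuron has a trainable scale.
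\end{abstract}

\section{Introduction}
Why are wide networks easier to train than narrow ones? Li, Ding and Sun \cite{LDS} gave a geometric answer. If the last hidden layer has at least $N$ neurons, where $N$ is the number of samples, the loss has no sub-optimal basin at any depth. A basin is a compact set that is a strict local minimum in the sense of sets. They also constructed basins in narrower networks, and called the threshold the \emph{transition width}.

This answer depends on the weights being unbounded, as a short argument shows. Let $\theta$ minimize the loss over a basin, and let $T$ be the output matrix of the last hidden layer at $\theta$. If $T$ has a non-zero left null vector, the loss is constant on a whole line of output weights through $\theta$, which is impossible for a compact basin. Otherwise $T$ is square and invertible, and $\theta$ is a global minimum by convexity. For ReLU, rescaling a neuron gives an unbounded flat curve at every width. Accordingly, \cite{LDS} finds no phase transition for ReLU at all.

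Yet the weights are often bounded by design. Generalization bounds are stated in terms of their norms \cite{BFT}, spectral normalization controls these norms directly \cite{Miyato}, and the Muon optimizer with weight decay imposes spectral norm constraints implicitly \cite{Muon}. With bounded weights the unbounded flat directions are gone, and the best network need not interpolate the data. So we ask: \emph{does width remove basins when the weights are bounded, and how much width is needed?} The only answer we know for standard deep networks is due to Lederer \cite{Lederer}. It concerns $\ell_1$ constraints and requires a width that is exponential in the depth.

\subsection{Main Contributions}
We bound the spectral norm of every weight matrix and prove the following.
\begin{itemize}
\item At width $N(N+1)+1$, every point has a non-increasing path to a global minimum inside the constraint set (Theorem \ref{thm:main}). With one more neuron per layer, all sub-level sets are connected. The width does not depend on the depth, the input and output dimensions, the data or the bounds.
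\item At width $m\gtrsim N$, basins are shallow. From every point, a nearly optimal point can be reached over a barrier of height $O(H\sqrt{N/m})$, where $H$ is the number of hidden layers (Theorem \ref{thm:shallow}).
\item Quadratic width is necessary at every depth and in every hidden layer (Theorem \ref{thm:deep}). For one hidden layer and one output, our upper and lower bounds are both $(1/2+o(1))N^2$ (Theorem \ref{thm:one}).
\item The spectral norm is the only Schatten norm with such a transition in deep networks. For each of the others there is a basin whose barrier does not shrink with the width (Theorem \ref{thm:schatten}).
\end{itemize}
Thus ReLU networks do have a phase transition once their weights are bounded. It occurs at order $N^2$ instead of $N$.

\subsection{Paper Organization and Notation}
Section \ref{sec:related} discusses earlier work, Section \ref{sec:main} states the results, and Section \ref{sec:idea} explains the method. Sections \ref{sec:pos} and \ref{sec:neg} prove the positive and negative results. Section \ref{sec:conc} concludes.

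Vectors are bold. For a vector, $\|\cdot\|$ is the Euclidean norm. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $T^\dagger$ is the pseudo-inverse of $T$. We write $A\preceq B$ if $B-A$ is positive semidefinite. All paths are continuous.

\section{Related Works and Discussions}\label{sec:related}
\textbf{Unbounded weights.}
Width of order $N$ removes basins \cite{LDS}. Under further conditions it removes spurious valleys \cite{VBB} and connects the sub-level sets \cite{Nguyen19,Nguyen21}. The descent paths in these works invert a feature matrix and do not respect a prescribed norm bound. Non-strict bad local minima can survive at any width \cite{DLS}, which is why we study basins.

\textbf{One hidden layer with norm control.}
For one hidden ReLU layer with a scalar output, weight decay is equivalent to a convex $\ell_1$ problem, and about $N$ neurons give a benign landscape \cite{HV,WLP,KMP}. We take from this line of work the idea of reweighting neurons and pruning them by Carath\'eodory's theorem. Barriers that decay with the width are obtained in \cite{FB,Baturin}. Connectivity under the constraints associated with AdamW and Muon is studied, also for one hidden layer, in \cite{Zhang}.

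\textbf{Deep networks with norm control.}
Lederer \cite{Lederer} allows arbitrary activations and bounds the $\ell_1$ norm of each neuron's incoming weights. He excludes confined points at width of order $d_{H+1}(N+1)^H$, where $d_{H+1}$ is the output dimension. Our norm is different, and our width is independent of $H$ and $d_{H+1}$. Other global results concern sums of parallel sub-networks \cite{HV,WEP}. Standard deep networks with weight decay can have a duality gap \cite{WEP}, and have local minima of different ranks even in the linear case \cite{WJ}.

\textbf{Gram matrices.}
The work closest to ours in technique is that of Jacot, Golikov, Hongler and Gabriel \cite{Jacot}. They describe each layer of a homogeneous network by its two Gram matrices, before and after the activation. They show that any local minimum of the weight-decay objective can be realized with $N(N+1)$ neurons per layer, and that $N^2/4$ may be needed. Their reformulated problem is only partially convex, and their bounds concern representation, not basins. We use the same variables. Our starting point is that spectral constraints are jointly convex in them.

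\textbf{Other tools.}
Theorem \ref{thm:shallow} uses spectral sparsification \cite{BSS,SHS}. The quadratic lower bounds use completely positive matrices on triangle-free graphs and cycles \cite{DJL,DD}, and a simplicial facet of the cut polytope \cite{DL}. We prove the facts about these two objects that we need.

\section{Settings and Main Theorems}\label{sec:main}
\subsection{Positive Results}
Let $X\in\R^{d_0\times N}$ and $Y\in\R^{d_{H+1}\times N}$ be the inputs and labels. Hidden layer $h$ has $d_h$ neurons and a weight matrix $W_h\in\R^{d_h\times d_{h-1}}$. Its $i$-th neuron may also have $k\ge0$ parameters of its own, $\mathbf c_{h,i}\in\R^k$, such as a bias. These form the rows of a matrix $C_h$. With $T_0=X$, the network computes
\begin{equation}\label{eq:net}
Z_h=W_hT_{h-1},\qquad (T_h)_{i,j}=\psi_h\big((Z_h)_{i,j},\mathbf c_{h,i}\big),\qquad \hat Y=W_{H+1}T_H,
\end{equation}
for $1\le h\le H$. Given bounds $s_1,\dots,s_{H+1}>0$, we minimize $E(\theta)=l(Y,\hat Y(\theta))$ over the compact convex set
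\[
\Theta=\big\{\theta=(W_1,\dots,W_{H+1},C_1,\dots,C_H):\ \|W_h\|_2\le s_h,\ \|C_h\|_F\le1\ \text{for all }h\big\}.
\]
We call a network \emph{feasible} if it has the same depth and activations and obeys these bounds. Its hidden widths may differ from $d_1,\dots,d_H$.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[label=A\arabic*]
\item The loss $l(Y,\cdot)$ is a finite convex function.
\item Each $\psi_h$ is continuous, and $\psi_h(\lambda z,\lambda\mathbf c)=\lambda\psi_h(z,\mathbf c)$ for all $\lambda\ge0$.
\end{enumerate}
\end{assumption}

With $k=0$, A2 covers ReLU and leaky ReLU networks. For these activations $\sigma$, the choice $\psi(z,b)=\sigma(z+\rho b)$ adds bias vectors of norm at most $\rho$. More generally, let $\sigma$ be any continuous function such that $\sigma(t)/t$ has finite limits as $t\to\pm\infty$. Examples are sigmoid, tanh, softplus, ELU, GELU, Swish and sine. Then
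\[
\psi(z,b,a)=|\rho a|\,\sigma\!\left(\frac{z+\rho b}{|\rho a|}\right)
\]
extends continuously to $a=0$ and satisfies A2. This is a $\sigma$-neuron with a trainable bias and a trainable scale. Nothing is assumed about the data.

\begin{definition}[Basin \cite{Josz,LDS}]
A non-empty compact set $K\subseteq\Theta$ is a basin if, for some $r>0$, we have $E(\theta)<E(\theta')$ whenever $\theta\in K$ and $\theta'\in\Theta\setminus K$ is within distance $r$ of $K$. It is sub-optimal if it contains no global minimum.
\end{definition}

Our first theorem says that a wide network can move its output along any straight line between attainable outputs.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds and that $d_h\ge n:=N(N+1)+1$ for $1\le h\le H$.
\begin{enumerate}[label=(\roman*)]
\item Let $\theta\in\Theta$, and let $\hat Y^1$ be the output of a feasible network of any width. There is a path in $\Theta$ from $\theta$ whose output moves monotonically along the segment from $\hat Y(\theta)$ to $\hat Y^1$.
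\item From every $\theta\in\Theta$ there is a path in $\Theta$ to a global minimum along which $E$ is non-increasing. In particular, there is no sub-optimal basin. No wider feasible network has a smaller loss than $\min_\Theta E$.
\item If $d_h\ge n+1$ for $1\le h\le H$, every sub-level set of $E$ in $\Theta$ is path-connected.
\end{enumerate}
If $d_{H+1}=1$, then $n$ can be replaced by $N(N+3)/2+2$ in the conditions on $d_H$.
\end{theorem}

By (i), the outputs of all feasible networks form a compact convex set. Let $E^*$ be the minimum of the loss on this set, and let $R$ be the largest Frobenius norm of its elements. Let $L$ be a Lipschitz constant of $l(Y,\cdot)$ on the Frobenius ball of radius $R$. The next theorem covers the widths between order $N$ and order $N^2$.

\begin{theorem}\label{thm:shallow}
There is an absolute constant $\kappa$ such that the following holds. Suppose that Assumption \ref{ass} holds and that $d_h\ge m>\kappa N$ for $1\le h\le H$. Put
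\[
\Delta=\tfrac12\,LRH\sqrt{\kappa N/m}.
\]
From every $\theta\in\Theta$ there is a path in $\Theta$ along which $E\le E(\theta)+\Delta$, and which ends at a point where $E\le E^*+\Delta$.
\end{theorem}

For example, take a ReLU network without biases, inputs of norm at most one, and a loss that averages a $1$-Lipschitz function over the samples. Then $LR\le\prod_hs_h$, so $LR$ is bounded independently of $N$ and $m$.

\subsection{Negative Results}
In this part we use ReLU networks without biases, the quadratic loss $\|\hat Y-Y\|_F^2$, and $s_h=1$ for all $h$. One layer of sub-quadratic width can create a basin, even when the task is to learn the identity map.

\begin{theorem}\label{thm:deep}
Let $N\ge5$, $H\ge1$ and $4\le m\le4+\lfloor (N-5)^2/4\rfloor$. Suppose that one hidden layer has width $m$, all others have width at least $m$, and $d_0=d_{H+1}=N-1$. There is an $X$ such that, for $Y=X$, the minimum loss is zero and there is a sub-optimal basin. A sub-optimal basin also exists for all data sufficiently close to $(X,Y)$.
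\end{theorem}

In the simplest architecture we obtain the sharp constant.

\begin{theorem}\label{thm:one}
Let $N\ge4$, $H=1$, $d_0=N-2$, $d_2=1$ and $1\le d_1\le\binom{N-2}{2}$. There is a non-empty open set of data $(X,Y)$ for which $E$ has a sub-optimal basin.
\end{theorem}

Define the \emph{transition width} $m^*(N,H)$ as the least $m$ such that no data set of $N$ samples, of any dimensions, has a sub-optimal basin when all hidden widths are at least $m$.

\begin{corollary}
For all $N\ge5$ and $H\ge1$,
\[
\lfloor (N-5)^2/4\rfloor+4<m^*(N,H)\le N(N+1)+1 .
\]
For one hidden layer and scalar outputs, the transition width is greater than $\binom{N-2}{2}$ and at most $N(N+3)/2+2$.
\end{corollary}

Finally, the choice of norm matters. The Schatten $p$-norm is the $\ell_p$ norm of the singular values. The case $p=2$ is the Frobenius norm, and $p=\infty$ is the spectral norm.

\begin{theorem}\label{thm:schatten}
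Let $1\le p<\infty$ and $H\ge2$, and constrain every $W_h$ to the unit ball of the Schatten $p$-norm. Take $X=(1,-1)$ and $Y=(2,-3)$. For all hidden widths, there is a basin with loss $10$, while the minimum loss is at most $8$. Every path from this basin to a point of smaller loss reaches loss at least $10+12^{-\bar p}/\bar p$, where $\bar p=\max\{p,2\}$.
\end{theorem}

Table \ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Constraint & ReLU network & Transition width\\
\midrule
none \cite{LDS} & any depth & no transition (no basins)\\
spectral norm & $H=1$, one output & $(1/2+o(1))N^2$\\
spectral norm & any depth & $\Theta(N^2)$\\
Schatten $p$-norm, $p<\infty$ & $H\ge2$ & no finite width suffices\\
\bottomrule
\end{tabular}
\caption{The width at which sub-optimal basins disappear.}\label{tab}
\end{table}

\section{Main Idea and Proof Sketch}\label{sec:idea}
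\subsection{A Spectral Bound Is an Inequality between Gram Matrices}
The equation $Z_h=W_hT_{h-1}$ has a solution with $\|W_h\|_2\le s_h$ exactly when
\[
Z_h^\top Z_h\preceq s_h^2\,T_{h-1}^\top T_{h-1}.
\]
So we can forget the weights and describe each hidden layer by the pair $(Z_h^\top Z_h,T_h^\top T_h)$. This pair is a sum over the neurons of the layer. By homogeneity, each term can be multiplied by any non-negative number. The possible pairs therefore form a convex cone in a space of dimension $N(N+1)$, and consecutive layers are coupled only by linear matrix inequalities. In these variables, training a deep network is a convex problem.

\subsection{Following a Segment with Few Neurons}
Convexity gives a straight descent path in the Gram variables. We turn it into a path of networks of fixed width in three steps.

\textbf{Step 1}: Show that a path of layer outputs that satisfies the Gram inequalities can be lifted to a path of weights, even where the ranks change.

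\textbf{Step 2}: Within one layer, follow the segment by the simplex method. Neurons fade out and others fade in, and at most $n$ are active at a time.

\textbf{Step 3}: Run Step 2 in all layers with a common time parameter.

For Theorem \ref{thm:shallow}, spectral sparsification replaces Step 2. For the quadratic lower bounds, we choose Gram matrices whose decompositions use every available neuron and fall into two separate classes, one better than the other.

\section{Formal Proof of Positive Results}\label{sec:pos}
\subsection{Lifting Paths to the Weights (Step 1)}
The \emph{state} of hidden layer $h$ is the matrix $\Xi_h=[Z_h,\,C_h]\in\R^{d_h\times(N+k)}$. It determines $T_h$ through \eqref{eq:net}. For a row $\boldsymbol\xi=(\mathbf z,\mathbf c)$, let $\mathbf t\in\R^N$ have entries $\psi_h(z_j,\mathbf c)$, and put
\[
\mu_h(\boldsymbol\xi)=\big(\mathbf z\mathbf z^\top,\ \mathbf t\mathbf t^\top,\ \|\mathbf c\|^2\big).
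\]
This vector lies in a space of dimension $n=N(N+1)+1$. By A2,
\begin{equation}\label{eq:hom}
\mu_h(\sqrt a\,\boldsymbol\xi)=a\,\mu_h(\boldsymbol\xi)\qquad\text{for all }a\ge0 .
\end{equation}
The \emph{moment} of a state is the sum of $\mu_h$ over its rows, namely
\[
(A_h,B_h,\gamma_h)=\big(Z_h^\top Z_h,\ T_h^\top T_h,\ \|C_h\|_F^2\big).
\]
Set $B_0=X^\top X$. We call a tuple $(\Xi_1,\dots,\Xi_H,\hat Y)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
A_h\preceq s_h^2B_{h-1},\quad \gamma_h\le1\quad(1\le h\le H),\qquad \hat Y^\top\hat Y\preceq s_{H+1}^2B_H .
\end{equation}
These conditions involve only the moments and $\hat Y$. They are jointly convex in those variables, because
\begin{multline*}
(1-t)P^\top P+tQ^\top Q-\big((1-t)P+tQ\big)^\top\big((1-t)P+tQ\big)\\
=t(1-t)(P-Q)^\top(P-Q)\succeq0\qquad(0\le t\le1).
\end{multline*}

The first lemma is the matrix case of Douglas' factorization lemma \cite{Douglas}.

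\begin{lemma}\label{lem:douglas}
There is a $W$ with $WT=Z$ and $\|W\|_2\le s$ if and only if $Z^\top Z\preceq s^2T^\top T$. In that case $W=ZT^\dagger$ is one such matrix.
\end{lemma}
\begin{proof}
The inequality says that $\|Z\mathbf u\|\le s\|T\mathbf u\|$ for all $\mathbf u$, so it is necessary. If it holds, the map $T\mathbf u\mapsto Z\mathbf u$ is well defined on the range of $T$ and has norm at most $s$. Its extension by zero on the orthogonal complement is $ZT^\dagger$.
\end{proof}

Write $Z_{H+1}=\hat Y$. The \emph{fiber} of a tuple is the set of $\theta\in\Theta$ that produce it. The fiber is described by the given matrices $C_h$ and the conditions
\begin{equation}\label{eq:fiber}
W_hT_{h-1}=Z_h,\qquad\|W_h\|_2\le s_h\qquad(1\le h\le H+1).
\end{equation}
Hence it is convex. By Lemma \ref{lem:douglas}, it is non-empty exactly when the tuple is admissible.

Call a path of states \emph{elementary} if its time interval splits into finitely many pieces on which every row has the form $\sqrt{a(\tau)}\,\boldsymbol\xi$, with $\boldsymbol\xi$ fixed and $a\ge0$ affine.

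\begin{lemma}\label{lem:lift}
Consider a path of admissible tuples in which each $\Xi_h$ is elementary and $\hat Y$ is piecewise affine. Let $\theta^0$ and $\theta^1$ lie in the fibers of its first and last tuples. Then there is a path in $\Theta$ from $\theta^0$ to $\theta^1$ that produces the same tuples in the same order, with finitely many pauses.
\end{lemma}
\begin{proof}
By A2, the rows of $T_h(\tau)$ are also of the form $\sqrt{a(\tau)}$ times a fixed vector on each piece. Thus $Z_h(\tau)$ and $T_h(\tau)$ are continuous semialgebraic functions of $\tau$. The pseudo-inverse is a semialgebraic map, since it is defined by the Penrose equations. So $W_h(\tau)=Z_h(\tau)T_{h-1}(\tau)^\dagger$ is semialgebraic. It satisfies \eqref{eq:fiber} by Lemma \ref{lem:douglas}, and in particular it is bounded.

A bounded semialgebraic function on an interval has finitely many discontinuities and has one-sided limits everywhere \cite[Chapter 3]{vdD}. Since $Z_h$ and $T_{h-1}$ are continuous, the one-sided limits at $\tau$ satisfy \eqref{eq:fiber} at $\tau$. At each discontinuity, pause and join the left and right limits by a segment, which stays in the convex fiber. In the same way, join $\theta^0$ to the right limit at the initial time, and the left limit at the final time to $\theta^1$.
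\end{proof}

\subsection{Moving One Layer (Step 2)}
Fix a hidden layer of width $d$, and drop the index $h$.

\begin{lemma}\label{lem:pivot}
Let $\Xi^0$ be a state with $d$ rows and moment $M^0$. Let $\Xi^1$ be a state with any number of rows and moment $M^1$.
\begin{enumerate}[label=(\alph*)]
\item If $d\ge n$, there is an elementary path of states with $d$ rows that starts at $\Xi^0$ and has two stages. In the first stage the moment is constant. In the second, parametrized by $t\in[0,1]$, the moment is $(1-t)M^0+tM^1$.
\item If $d\ge n+1$, $\Xi^1$ has $d$ rows and $M^1=M^0$, there is an elementary path from $\Xi^0$ to $\Xi^1$ with constant moment.
\end{enumerate}
\end{lemma}
\begin{proof}
List the non-zero rows of $\Xi^0$ and then those of $\Xi^1$, keeping repetitions, as $\boldsymbol\xi_1,\dots,\boldsymbol\xi_J$. Let $\mathbf a^0,\mathbf a^1\in\{0,1\}^J$ be the indicator vectors of the two parts of the list. A state \emph{realizes} a vector $\mathbf a\ge\mathbf0$ if its non-zero rows are the vectors $\sqrt{a_j}\,\boldsymbol\xi_j$ with $a_j>0$, in some positions. By \eqref{eq:hom}, its moment is $\sum_ja_j\mu(\boldsymbol\xi_j)$.

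Suppose that a state realizes one end of a segment of such vectors, and that the union $S$ of the supports along the segment has at most $d$ elements. Assign each index of $S$ that is not yet in use to its own zero row. Varying the coefficients then gives an elementary path that realizes the whole segment. It therefore suffices to find polygonal paths of vectors $\mathbf a$ with small supports.

(a) Consider
\[
P=\Big\{(\mathbf a,t):\ \mathbf a\ge\mathbf0,\ 0\le t\le1,\ \sum_ja_j\mu(\boldsymbol\xi_j)=(1-t)M^0+tM^1\Big\}.
\]
The equations determine $\sum_ja_j\|\boldsymbol\xi_j\|^2=\tr A+\gamma$ as an affine function of $t$. So $P$ is bounded, and is a polytope. It contains $(\mathbf a^0,0)$ and $(\mathbf a^1,1)$.

The points of $P$ with $t=0$ and support inside that of $\mathbf a^0$ form a face. In the first stage, move along a segment from $(\mathbf a^0,0)$ to a vertex of this face. This uses no new rows.

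A vertex of a polytope that does not maximize a linear function lies on an edge along which that function strictly increases \cite[Chapter 3]{Ziegler}. Hence there is a finite path of edges from our vertex to a vertex with $t=1$, along which $t$ strictly increases. In the relative interior of such an edge we have $0<t<1$, and the support $S$ of $\mathbf a$ is constant. Near such a point, the edge coincides with the solution set of $n$ linear equations in the $|S|+1$ unknowns $(a_j)_{j\in S}$ and $t$. The edge has dimension one, so $|S|+1-n\le1$. Thus $|S|\le n\le d$, and the edge can be realized. On each edge $\mathbf a$ is an affine function of $t$, so we can use $t$ as the parameter of the second stage.

(b) Use the polytope $Q=\{\mathbf a\ge\mathbf0:\sum_ja_j\mu(\boldsymbol\xi_j)=M^0\}$. By the same count, its vertices have supports of size at most $n$, and its edges have supports of size at most $n+1$. As in (a), move $\Xi^0$ and $\Xi^1$ to states $\tilde\Xi^0$ and $\tilde\Xi^1$ that realize vertices. The graph of a polytope is connected. So we can move $\tilde\Xi^0$ along edges to a state that equals $\tilde\Xi^1$ up to a permutation of the rows.

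This state has a zero row. Any row $\boldsymbol\xi$ can be exchanged with a zero row along the path $(\sqrt{1-\tau}\,\boldsymbol\xi,\sqrt\tau\,\boldsymbol\xi)$, which keeps the moment fixed. Such exchanges generate every rearrangement, so we reach $\tilde\Xi^1$. Finally, reverse the path from $\Xi^1$ to $\tilde\Xi^1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (Step 3)}
(i) Let $M_h^0$ and $\hat Y^0$ be the moments and the output of $\theta$. Let $M_h^1$ be the moments of the network with output $\hat Y^1$. Apply Lemma \ref{lem:pivot}(a) to every hidden layer.

Run the first stages while keeping the output equal to $\hat Y^0$. Then run the second stages with a common parameter $t$, and set $\hat Y=(1-t)\hat Y^0+t\hat Y^1$. At each time, the moments and the output are a convex combination of two solutions of \eqref{eq:adm}. Hence the tuple is admissible. Lemma \ref{lem:lift} gives the required path in $\Theta$.

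(ii) By (i), every output of a feasible network is attained in $\Theta$. Since $\Theta$ is compact, some $\hat Y^*$ minimizes the loss among all these outputs. Apply (i) with $\hat Y^1=\hat Y^*$. The loss is convex on the segment and is smallest at its end, so it is non-increasing along the path.

Suppose that $K$ is a sub-optimal basin, and take $\theta\in K$. The path from $\theta$ must leave $K$, so it contains points outside $K$ that are arbitrarily close to $K$. Their loss exceeds $E(\theta)$, a contradiction.

(iii) Let $\theta^0,\theta^1\in\Theta$. The construction in (i) leads from the tuple of $\theta^0$ to a tuple with the moments and output of $\theta^1$. Lemma \ref{lem:pivot}(b) then moves each state to that of $\theta^1$ without changing any moment. By Lemma \ref{lem:lift}, there is a path in $\Theta$ from $\theta^0$ to $\theta^1$ whose output stays on the segment between their outputs. On this path, $E\le\max\{E(\theta^0),E(\theta^1)\}$.

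Finally, suppose that $d_{H+1}=1$. Append to each row of $\Xi_H$ the outgoing weight $v$ of that neuron, and replace $\mu_H$ by
\[
(\mathbf z,\mathbf c,v)\mapsto\big(\mathbf z\mathbf z^\top,\ v\mathbf t,\ v^2,\ \|\mathbf c\|^2\big).
\]
This map satisfies \eqref{eq:hom} and takes values in a space of dimension $N(N+3)/2+2$. The squared norm of the row is still a linear function of its value. So Lemma \ref{lem:pivot} holds with this dimension in place of $n$.

The output $\sum_iv_i\mathbf t_i$ is now part of the moment. The last condition in \eqref{eq:adm} becomes the linear condition $\sum_iv_i^2\le s_{H+1}^2$. The matrix $W_{H+1}$ is part of the state and needs no lifting. The rest of the proof is unchanged. \qed

\medskip
\textbf{Remark} (convolutions and dense connections). Suppose that the matrix fed to a layer is a vertical stack of blocks $T_jS$, where the $T_j$ come from earlier layers and the matrices $S$ are fixed. Its Gram matrix is the sum of the matrices $S^\top B_jS$, which is linear in the moments. So the proof above applies unchanged, with $N$ replaced in layer $h$ by the number of columns of $Z_h$. This covers concatenated skip connections, average pooling and convolutions. For a convolution, a neuron is a channel, and the bound is on the reshaped kernel matrix.

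\subsection{Proof of Theorem \ref{thm:shallow}}
We use the following theorem of de Carli Silva, Harvey and Sato \cite{SHS}, which extends \cite{BSS}.

\begin{lemma}[\cite{SHS}]\label{lem:sparse}
There is an absolute constant $\kappa_0$ with the following property. Let $D_1,\dots,D_J$ be positive semidefinite $r\times r$ matrices with sum $D$, and let $0<\varepsilon<1$. There are weights $a_j\ge0$, at most $\kappa_0r/\varepsilon^2$ of them non-zero, such that $D\preceq\sum_ja_jD_j\preceq(1+\varepsilon)D$.
\end{lemma}

Put $\kappa=6\kappa_0$ and $\varepsilon=\sqrt{\kappa N/m}$. Let $\Xi_h^0$ and $\hat Y^0$ be the states and the output of $\theta$. Let $\Xi_h^1$ and $\hat Y^1$ be those of a feasible network with loss $E^*$.

View $\mu_h(\boldsymbol\xi)$ as a block-diagonal positive semidefinite matrix of size $2N+1\le3N$. Apply Lemma \ref{lem:sparse} to the rows of $\Xi^0_h$, and separately to the rows of $\Xi^1_h$. This gives weight vectors $\mathbf a_h^0$ and $\mathbf a_h^1$, each with at most $m/2$ non-zero entries. As before, giving a row weight $a$ means multiplying it by $\sqrt a$. We move all layers together in two stages.
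\begin{enumerate}
\item Change the weights of the rows of $\Xi_h^0$ linearly from $\mathbf1$ to $\mathbf a_h^0$. Keep the output equal to $\hat Y^0$, and put $t=0$ throughout this stage.
\item Assign the rows of $\Xi_h^1$ in the support of $\mathbf a_h^1$ to rows that are now zero. For $t\in[0,1]$, use the weights $(1-t)\mathbf a_h^0$ and $t\mathbf a_h^1$, and the output $\hat Y^t=(1-t)\hat Y^0+t\hat Y^1$.
\end{enumerate}
Let $(\bar A_h,\bar B_h,\bar\gamma_h)$ be the combination, with coefficients $1-t$ and $t$, of the moments of $\Xi_h^0$ and $\Xi_h^1$. Together with $\hat Y^t$, these combinations satisfy \eqref{eq:adm}. In both stages, the actual moments obey
\[
A_h\preceq(1+\varepsilon)\bar A_h,\qquad B_h\succeq\bar B_h,\qquad\gamma_h\le(1+\varepsilon)\bar\gamma_h .
\]
Consequently,
\[
A_h\preceq(1+\varepsilon)s_h^2B_{h-1},\qquad\gamma_h\le1+\varepsilon,\qquad(\hat Y^t)^\top\hat Y^t\preceq s_{H+1}^2B_H .
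\]
Let $\lambda=(1+\varepsilon)^{-1/2}$. Multiply the state of layer $h$ by $\lambda^h$, and the output by $\lambda^H$. By the last display, the resulting path of tuples is admissible.

Its first tuple can be reached from $\theta$ inside $\Theta$. Replace $(W_h,C_h)$ by $(uW_h,u^hC_h)$ for $1\le h\le H$, and lower $u$ from $1$ to $\lambda$. By A2, this multiplies $\Xi_h$ by $u^h$ and the output by $u^H$. Then continue by Lemma \ref{lem:lift}.

Every output on the resulting path has the form $\rho\hat Y^t$ with $1-H\varepsilon/2\le\lambda^H\le\rho\le1$. Therefore
\[
l(Y,\rho\hat Y^t)\le l(Y,\hat Y^t)+LRH\varepsilon/2\le(1-t)E(\theta)+tE^*+\Delta .
\]
The right side is at most $E(\theta)+\Delta$, and it equals $E^*+\Delta$ at the end of the path. \qed

\section{Formal Proof of Negative Results}\label{sec:neg}
Throughout this section, $\sigma(z)=\max\{z,0\}$, and $f$ denotes the function computed by the network. We start with a sufficient condition for a sub-optimal basin.

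\begin{lemma}\label{lem:basin}
Let $F\ge0$ and $G$ be continuous on $\Theta$. Suppose that the zero set of $F$ is the disjoint union of non-empty compact sets $\mathcal Z_1$ and $\mathcal Z_2$, and that $\min_{\mathcal Z_1}G>\min_{\mathcal Z_2}G$. Then $MF+G$ has a sub-optimal basin for all large $M$. For each such $M$, so does every continuous function that is uniformly close enough to $MF+G$.
\end{lemma}
\begin{proof}
Let $V$ be the set of points of $\Theta$ within distance $r$ of $\mathcal Z_1$, and let $V'$ be the set of those at distance exactly $r$. Choose $r>0$ so small that $V$ misses $\mathcal Z_2$ and $\min_VG>\min_{\mathcal Z_2}G$. Then $F$ has a positive lower bound on the compact set $V'$. For large $M$, the function $\Phi=MF+G$ therefore satisfies
\[
\min_{V'}\Phi>\min_{\mathcal Z_1}G\ge\min_V\Phi\ge\min_VG>\min_{\mathcal Z_2}G\ge\min_\Theta\Phi .
\]
The inequalities $\min_{V'}\Phi>\min_V\Phi>\min_\Theta\Phi$ survive small uniform perturbations. Whenever they hold, the minimizers of $\Phi$ on $V$ form a compact set $K$ that misses $V'$. A neighborhood of $K$ in $\Theta$ then lies in $V$, and $\Phi$ is strictly larger on $V\setminus K$ than on $K$. So $K$ is a sub-optimal basin.
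\end{proof}

Since $\Theta$ is compact, a small change of the data changes $E$ uniformly little. Thus the statements about open sets of data follow from the last sentence of the lemma.

\subsection{Proof of Theorem \ref{thm:deep}}
\textbf{Step 1 (Construction).} Let $q=N-1$. Take a graph on $\{1,\dots,q\}$ that consists of the cycle $1,2,3,4$ and a bipartite graph with $m-4$ edges on the remaining $N-5$ vertices. It has $m$ edges and no triangle.

Define $U,U'\in\R^{m\times q}$, with one row per edge. For the cycle edge $\{i,i+1\}$, with indices modulo $4$, the row of $U$ is $2\mathbf e_i+\mathbf e_{i+1}$ and the row of $U'$ is $\mathbf e_i+2\mathbf e_{i+1}$. For any other edge $\{i,j\}$, both rows are $\mathbf e_i+\mathbf e_j$. Then $U^\top U=U'^\top U'=:A$. On the cycle, $A_{i,i}=5$ and $A_{i,i+1}=2$.

Let $X_0=A^{1/2}$, $\mathbf u=(-1,2,0,1,0,\dots,0)^\top$ and $\mathbf x=X_0\mathbf u$. The entries of $U\mathbf u$ and $U'\mathbf u$ on the four cycle edges are
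\begin{equation}\label{eq:signs}
(0,4,1,1)\qquad\text{and}\qquad(3,2,2,-1),
\end{equation}
respectively, and their other entries are zero. Take $X=Y=[X_0,\ M^{-1/2}\mathbf x]$. By homogeneity, $ME=MF+G$, where
\[
F=\|f(X_0)-X_0\|_F^2,\qquad G=\|f(\mathbf x)-\mathbf x\|^2 .
\]

\textbf{Step 2 (The zero set of $F$).} Suppose that $F=0$. Neither a weight matrix nor a ReLU can increase the Frobenius norm. So each of them preserves it on the first $q$ samples. On these samples, every pre-activation matrix is therefore non-negative. Its Gram matrix is $\preceq$ that of the preceding layer and has the same trace, so by induction it equals $A$.

Let $Z\in\R^{m\times q}$ be this matrix in the chosen layer of width $m$. Since $Z\ge0$ and $Z^\top Z=A$, the support of each row is a clique of the graph, and each edge is contained in the support of some row. There are $m$ rows, $m$ edges and no triangles. Hence each edge is the support of exactly one row.

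The row of the cycle edge $\{i,i+1\}$ must be $\sqrt{p_i}\,\mathbf e_i+(2/\sqrt{p_i})\,\mathbf e_{i+1}$ for some $p_i>0$. The diagonal of $A$ gives $p_{i+1}=5-4/p_i$. The map $p\mapsto5-4/p$ is strictly increasing for $p>0$, so a positive periodic orbit is a fixed point. Hence either all $p_i=1$ or all $p_i=4$.

This splits the zero set of $F$ into disjoint compact sets $\mathcal Z_1$ and $\mathcal Z_2$. On $\mathcal Z_1$ the cycle rows are those of $U'$, and on $\mathcal Z_2$ they are those of $U$. Both sets are non-empty. Indeed, by Lemma \ref{lem:douglas}, we can map $X_0$ to $U'$ or to $U$ in the first layer, copy the first $m$ neurons through the other hidden layers, and map back to $X_0$.

\textbf{Step 3 (Sub-optimality).} Consider the network just built from $U$. Since $U\mathbf u\ge\mathbf0$, no ReLU changes the signal of $\mathbf x$, and $f(\mathbf x)=X_0\mathbf u=\mathbf x$. So $\min_{\mathcal Z_2}G=0$, and the minimum loss is zero.

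Suppose that $G=0$ at a point of $\mathcal Z_1$. Then $\|f(\mathbf x)\|=\|\mathbf x\|$, so no ReLU changes the signal of $\mathbf x$. The same holds for the columns of $X_0$. By linearity, the pre-activation of $\mathbf x$ in the chosen layer is $Z\mathbf u$, and it must be non-negative. But by \eqref{eq:signs} it has an entry equal to $-1$. Therefore $\min_{\mathcal Z_1}G>0$, and Lemma \ref{lem:basin} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:one}}
\textbf{Step 1 (Construction).} Let $q=N-2$ and $m=d_1$. Let $\mathcal S$ be the set of vectors in $\{\pm1\}^q$ whose last entry is $1$ and which have one or two entries equal to $-1$. Then $|\mathcal S|=\binom q2$. We need two properties of $\mathcal S$.

First, the matrices $\boldsymbol\epsilon\boldsymbol\epsilon^\top$ with $\boldsymbol\epsilon\in\mathcal S$ are linearly independent. Indeed, the linear map with coordinates $b_j=(\epsilon_q-\epsilon_j)/2$ for $j<q$ sends $\mathcal S$ to the vectors $\mathbf e_j$ and $\mathbf e_j+\mathbf e_{j'}$ with $j<j'$. Their outer products are linearly independent.

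Second, consider the quadratic form
\[
g(\boldsymbol\epsilon)=\Big(\sum_{j<q}b_j-\epsilon_q\Big)\Big(\sum_{j<q}b_j-2\epsilon_q\Big).
\]
On a sign vector with $\epsilon_q=1$ and $r$ negative entries, it equals $(r-1)(r-2)$. So $g\ge0$ on all sign vectors, with equality exactly on $\pm\mathcal S$.

Choose distinct $\boldsymbol\epsilon^1,\dots,\boldsymbol\epsilon^m\in\mathcal S$, and put $A=\frac1m\sum_i\boldsymbol\epsilon^i(\boldsymbol\epsilon^i)^\top$. Let $\mathbf x_1,\dots,\mathbf x_q$ be the columns of $A^{1/2}$. Add the inputs $\mathbf x_{q+1}=\sum_{j\le q}\mathbf x_j$ and $\mathbf x_{q+2}=-\mathbf x_{q+1}$. Let $\mathbf r=(2,\dots,2,-1,1)^\top\in\R^N$.

\textbf{Step 2 (The maximizers of $\mathbf r^\top\hat{\mathbf y}$).} Let $\hat{\mathbf y}\in\R^N$ be the output. Let $\mathbf z_i\in\R^q$ be the pre-activations of neuron $i$ on the first $q$ samples, and let $v_i$ be its outgoing weight. The constraints give $\sum_i\mathbf z_i\mathbf z_i^\top\preceq A$ and $\|\mathbf v\|\le1$. Using $2\sigma(z)-z=|z|$ and $\sigma(z)-\sigma(-z)=z$, we get
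\[
\mathbf r^\top\hat{\mathbf y}=\sum_iv_i\|\mathbf z_i\|_1\le\Big(\sum_i\|\mathbf z_i\|_1^2\Big)^{1/2}\le\Big(q\sum_i\|\mathbf z_i\|^2\Big)^{1/2}\le(q\tr A)^{1/2}=q .
\]
Equality holds exactly when there are sign vectors $\boldsymbol\delta^i$ and numbers $a_i\ge0$ with
\[
\mathbf z_i=\sqrt{a_i}\,\boldsymbol\delta^i,\qquad v_i=\sqrt{a_i},\qquad\sum_ia_i\boldsymbol\delta^i(\boldsymbol\delta^i)^\top=A .
\]
The last equation implies $\sum_ia_ig(\boldsymbol\delta^i)=\frac1m\sum_ig(\boldsymbol\epsilon^i)=0$. So $\boldsymbol\delta^i\in\pm\mathcal S$ whenever $a_i>0$. By linear independence, each of the $m$ chosen vectors must occur, up to sign, with total weight $1/m$. There are only $m$ neurons. Hence, up to a permutation of the neurons,
\[
\mathbf z_i=\pm\boldsymbol\epsilon^i/\sqrt m,\qquad v_i=1/\sqrt m .
\]
By Lemma \ref{lem:douglas}, every choice of signs is attained in $\Theta$.

\textbf{Step 3 (Sub-optimality).} Let $F=2(q-\mathbf r^\top\hat{\mathbf y})\ge0$. On its zero set, $\hat y_q$ equals the fraction of plus signs. Let $\mathcal Z_2$ be the part where all signs are plus, and let $\mathcal Z_1$ be the rest. These sets are disjoint, compact and non-empty.

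All points of $\mathcal Z_2$ have the same output $\mathbf y^0$. The function $G=\|\hat{\mathbf y}-\mathbf y^0\|^2$ vanishes on $\mathcal Z_2$ and is at least $1/m^2$ on $\mathcal Z_1$. Since $\mathbf r^\top\mathbf y^0=q$, the labels $\mathbf y=\mathbf y^0+M\mathbf r$ give
\[
E=MF+G+M^2\|\mathbf r\|^2 .
\]
Lemma \ref{lem:basin} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:schatten}}
Schatten norms decrease with $p$. So every $W_h$ has Schatten $\bar p$-norm and spectral norm at most one. Write $W_1=\mathbf w$ and $W_{H+1}=\mathbf v^\top$, which are vectors of norm at most one. Put $\delta=1-f(1)\ge0$, and suppose that $\delta<1$. We show that $-f(-1)$ is at most of order $\delta^{1+1/\bar p}$.

The first-layer outputs $\mathbf t^\pm=\sigma(\pm\mathbf w)$ are orthogonal, and $\|\mathbf t^+\|^2+\|\mathbf t^-\|^2\le1$. Since $1-\delta\le\|W_2\mathbf t^+\|\le\|\mathbf t^+\|$, we have $\|\mathbf t^-\|^2\le2\delta$. The outputs of the last hidden layer are non-negative and have norm at most one. Hence $1-\delta\le\|\sigma(\mathbf v)\|$, and so $\|\sigma(-\mathbf v)\|^2\le2\delta$.

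If $\mathbf t^-\ne\mathbf0$, let $\mathbf e^\pm=\mathbf t^\pm/\|\mathbf t^\pm\|$. As $\bar p\ge2$, Jensen's inequality gives
\[
\|W_2\mathbf e^+\|^{\bar p}+\|W_2\mathbf e^-\|^{\bar p}\le\tr\big[(W_2^\top W_2)^{\bar p/2}\big]\le1 .
\]
Since $\|W_2\mathbf e^+\|\ge1-\delta$, it follows that $\|W_2\mathbf e^-\|\le(\bar p\delta)^{1/\bar p}$. The later hidden layers do not increase norms. Thus, whether or not $\mathbf t^-$ vanishes,
\[
f(-1)\ge-\|\sigma(-\mathbf v)\|\,\|W_2\mathbf t^-\|\ge-2\delta(\bar p\delta)^{1/\bar p}.
\]
For $0\le\delta\le\delta_0:=12^{-\bar p}/\bar p$, we obtain
\[
E=(1+\delta)^2+(3+f(-1))^2\ge10+2\delta-12\delta(\bar p\delta)^{1/\bar p}\ge10+\delta .
\]

The set $K=\{\delta=0\}$ is compact. It is non-empty, since it contains the network with one chain of unit weights. On $K$ we have $\mathbf t^-=\mathbf0$, so $E=10$. Hence $K$ is a basin. Any path from $K$ to a smaller loss passes through $\delta=\delta_0$, where $E\ge10+\delta_0$. Finally, negating the first and last weights of the chain gives $f(1)=0$, $f(-1)=-1$ and $E=8$. \qed

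\section{Conclusions}\label{sec:conc}
Width removes basins from deep networks even when the weights are bounded, provided the bound is on the spectral norm. Width linear in the number of samples makes the basins shallow. Quadratic width removes them at every depth, and is necessary for this. Under the other Schatten norms, no width removes them from deep networks.

Three questions remain. First, our results concern the landscape and give no running time for a training algorithm. Second, we treat non-homogeneous activations only with trainable scales, and we do not know what holds when the scales are fixed. Third, the constants in our bounds for deep networks differ by a factor of four, and the quadratic lower bounds use inputs of dimension about $N$. The transition width for low-dimensional data is open.

\begin{thebibliography}{99}
\bibitem{LDS} D. Li, T. Ding and R. Sun. On the benefit of width for neural networks: disappearance of basins. \emph{SIAM J. Optim.}, 2022. arXiv:1812.11039.
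\bibitem{BFT} P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.
\bibitem{Miyato} T. Miyato, T. Kataoka, M. Koyama and Y. Yoshida. Spectral normalization for generative adversarial networks. \emph{ICLR}, 2018.
\bibitem{Muon} L. Chen, J. Li and Q. Liu. Muon optimizes under spectral norm constraints. Preprint, 2025.
\bibitem{Lederer} J. Lederer. Optimization landscapes of wide deep neural networks are benign. arXiv:2010.00885.
\bibitem{VBB} L. Venturi, A. Bandeira and J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384.
\bibitem{Nguyen19} Q. Nguyen. On connected sublevel sets in deep learning. \emph{ICML}, 2019.
\bibitem{Nguyen21} Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576.
\bibitem{DLS} T. Ding, D. Li and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.
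\bibitem{HV} B. Haeffele and R. Vidal. Global optimality in neural network training. \emph{CVPR}, 2017.
\bibitem{WLP} Y. Wang, J. Lacotte and M. Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks. \emph{ICLR}, 2022.
\bibitem{KMP} S. Kim, A. Mishkin and M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. \emph{ICLR}, 2025.
\bibitem{FB} C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. \emph{ICLR}, 2017.
\bibitem{Baturin} S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596.
\bibitem{Zhang} F. Zhang et al. Optimizer-induced mode connectivity: from AdamW to Muon. Preprint, 2026.
\bibitem{WEP} Y. Wang, T. Ergen and M. Pilanci. Parallel deep neural networks have zero duality gap. \emph{ICLR}, 2023.
\bibitem{WJ} Z. Wang and A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: one-way jumps from high to low rank. \emph{ICLR}, 2024.
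\bibitem{Jacot} A. Jacot, E. Golikov, C. Hongler and F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. \emph{NeurIPS}, 2022.
\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem{SHS} M. K. de Carli Silva, N. Harvey and C. Sato. Sparse sums of positive semidefinite matrices. \emph{ACM Trans. Algorithms}, 2016.
\bibitem{DJL} J. Drew, C. Johnson and R. Loewy. Completely positive matrices associated with $M$-matrices. \emph{Linear Multilinear Algebra}, 1994.
\bibitem{DD} P. Dickinson and M. D\"ur. Linear-time complete positivity detection and decomposition of sparse matrices. \emph{SIAM J. Matrix Anal. Appl.}, 2012.
\bibitem{DL} M. Deza and M. Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem{Josz} C. Josz, Y. Ouyang, R. Zhang, J. Lavaei and S. Sojoudi. A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization. \emph{NeurIPS}, 2018.
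\bibitem{Douglas} R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.}, 1966.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Ziegler} G. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.
\end{thebibliography}

\end{document}
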